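\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TG}{\operatorname{TG}}

\begin{document}
\title{Tight multilevel convergence of linear MGRIT:\\ Necessary and sufficient conditions and their use in practice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For linear problems, worst-case convergence of Parareal and two-level multigrid-reduction-in-time (MGRIT) is determined by a temporal approximation property (TAP). This paper removes the restriction to two levels. We treat V-, F- and W-cycles with any number of levels and with F- or FCF-relaxation. The propagators are independent of time, act on a common space and are stable on the coarsest level; they need not commute or be diagonalizable. Every such cycle is shown to be one sparse triangular solve. This closed form yields a multilevel TAP, which gives the exact worst-case residual reduction of an iteration, and a polynomial recursion over the levels, which gives the exact asymptotic convergence factor on long time intervals. It follows that the two-level factor is not a lower bound on the multilevel one, and that contraction of the two-level methods on adjacent levels is neither necessary nor sufficient for multilevel convergence. For imaginary eigenvalues, V-cycles that rediscretize a dissipative Runge--Kutta scheme diverge on long intervals once there are enough levels, under a mild condition on the phase error. For backward Euler with F-relaxation and coarsening by two, three levels converge for all nonzero eigenvalues in the closed right half plane, and four or more do not.
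\end{abstract}

\section{Background}

Parareal \cite{LMT} and MGRIT \cite{F14} replace sequential time stepping by an iteration on a hierarchy of time grids. With two levels, the linear theory is sharp. Eigenvalue bounds were obtained in \cite{GV,DKPS}, and Southworth \cite{S19} introduced the TAP for general operators. In the form given by Southworth, Mitchell, Hessenthaler and Danieli \cite[Theorem 1]{SMHD}, the TAP constant equals the worst-case residual reduction after the first iteration, up to a factor $1+O(N_c^{-1/2})$ for $N_c$ coarse time steps. A weighted TAP gives a lower bound for the first iteration \cite[Theorem 2]{SMHD}. Section 2.4 of that paper leaves open whether two-level factors bound multilevel factors from below. It also suggests contraction of a single two-level iteration as a test for multilevel convergence.

For more levels, the closest work is that of Hessenthaler et al.\ \cite{H20}, who derive upper bounds and approximate factors for simultaneously diagonalizable propagators. Three-level mode analysis is carried out in \cite{DFHM}, and Zhang and Xu \cite{ZX} prove a three-level contraction bound under a common eigenbasis. Error estimates for multilevel Parareal appear in \cite{RHW}, and generating functions are applied to time-parallel iterations in \cite{GLRS}. To our knowledge, no necessary and sufficient condition on the propagators has been given for general multilevel cycles.

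Section~\ref{sec:ml} provides such conditions. Theorem~\ref{th:tap} extends both results of \cite{SMHD} to all cycles, with equality in each case, and Theorem~\ref{th:rate} determines the asymptotic convergence factor. For V-cycles, the matrices in these conditions are at most linear in size in the number of levels, whereas a Fourier symbol grows with the product of the coarsening factors. Section~\ref{sec:practice} applies the theory to imaginary eigenvalues. The longer proofs are collected in Section~\ref{sec:proofs}.

\section{Multilevel convergence}\label{sec:ml}

\subsection{A linear algebra framework}

Consider levels $\ell=0,\dots,L$, with $L\ge1$ and coarsening factors $k_1,\dots,k_L\ge2$. Set $K_0=1$, $K_\ell=k_\ell K_{\ell-1}$ and $K=K_L$. The time points are $i=1,\dots,N$, where $N=KN_c$, and the multiples of $K_\ell$ form level $\ell$. The initial value is moved to the right-hand side, so entries with index $i\le0$ are zero. Level $\ell$ has a propagator $\Phi_\ell\in\mathbb{C}^{n\times n}$. Define
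\[
(S_\ell u)_i=\begin{cases}u_{i-K_\ell}&\text{if }K_\ell\mid i,\\0&\text{otherwise,}\end{cases}
\qquad A_\ell=I-\Phi_\ell S_\ell,\qquad \Delta_\ell=\Phi_\ell-\Phi_{\ell-1}^{k_\ell}.
\]
Here $A_\ell$ acts on vectors indexed by level $\ell$, and matrices such as $\Phi_\ell$ act at each time point. The system to be solved is $A_0u=f$. Unmarked norms are $\ell^2$-norms, and $\rho(\cdot)$ is the spectral radius.

Fix $\ell<L$ and write $k=k_{\ell+1}$. Points of level $\ell+1$ are the C-points of level $\ell$, and the others are its F-points. Let $J$ be injection to the C-points, and let $(Ru)_i=\sum_{j=0}^{k-1}\Phi_\ell^ju_{i-jK_\ell}$ be ideal restriction. The sum telescopes to give
\begin{equation}\label{eq:schur}
RA_\ell=A_\Delta J,\qquad A_\Delta:=I-\Phi_\ell^kS_{\ell+1}=A_{\ell+1}+\Delta_{\ell+1}S_{\ell+1}.
\end{equation}
For an operator $M'$ on level $\ell+1$, let $u=\TG(M')r$ be the vector with
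\[
Ju=M'Rr,\qquad (A_\ell u)_i=r_i\ \text{ at all F-points}.
\]
This is F-relaxation from a zero guess, followed by a coarse correction with $M'$ and another F-relaxation. In particular, $\TG(I)$ is FCF-relaxation.

\begin{definition}[Cycles]
The cycles are the approximate inverses generated by four rules:
\begin{enumerate}
\item[(C1)] $A_L^{-1}$ is a level-$L$ cycle.
\item[(C2)] $\TG(I)$ is a level-$\ell$ cycle for $\ell<L$.
\item[(C3)] If $M'$ is a level-$(\ell+1)$ cycle, then $\TG(M')$ is a level-$\ell$ cycle.
\item[(C4)] If $M'$ and $M''$ are level-$\ell$ cycles, so is $M'+M''(I-A_\ell M')$, that is, $M'$ followed by $M''$.
\end{enumerate}
Let $\nu$ be the number of coarsest solves (C1) in a cycle, and $m$ the number of uses of (C1) and (C2) together.
\end{definition}

These rules produce V-, F- and W-cycles with any number of CF-sweeps on each level. A V-cycle has $m=1$ with F-relaxation and $m=L+1$ with FCF-relaxation; for W-cycles, $m$ grows geometrically with $L$. A level-$0$ cycle $M$ propagates error and residual by $\cE=I-MA_0$ and $\cR=I-A_0M$.

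\subsection{A closed form for $\cR$}

Let $\one=[I\ \cdots\ I]^T$ copy a spatial vector into $m$ blocks, and let $\Gamma=[0\ \cdots\ 0\ I]$ read the last block. To a level-$\ell$ cycle we attach matrices $Y_{\ell+1},\dots,Y_L$ of size $mn$, following its construction. For (C1) the list is empty. For the other rules,
\begin{align*}
\text{(C2)}\quad&Y_{\ell+1}=-\Phi_\ell^{k_{\ell+1}},\qquad Y_j=0\quad(j>\ell+1),\\
\text{(C3)}\quad&Y_{\ell+1}=I_m\otimes\Delta_{\ell+1},\qquad Y_j=Y_j'\quad(j>\ell+1),\\
\text{(C4)}\quad&Y_j=\begin{bmatrix}Y_j'&0\\-Y_j''\one\Gamma&Y_j''\end{bmatrix}\quad(j>\ell).
\end{align*}
In (C4), $\one$ has $m''$ blocks and $\Gamma$ has $m'$ blocks.

\begin{lemma}[Closed form]\label{lem:closed}
For a level-$\ell$ cycle $M$, put $\cN=\sum_{j>\ell}Y_jS_j$ and $B=I_m\otimes A_\ell-\cN$. Then
\begin{equation}\label{eq:closed}
M=\Gamma B^{-1}\one,\qquad I-A_\ell M=-\Gamma\cN B^{-1}\one .
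\end{equation}
\end{lemma}
\begin{proof}
The matrix $B$ is unit lower triangular in time. We prove the first identity by induction on the construction. Case (C1) is immediate.

For (C2) and (C3), let $B\mathbf{x}=\one r$. At F-points this reads $(I_m\otimes A_\ell)\mathbf{x}=\one r$. The operator $\cN$ reads and writes only C-points, so applying $R$ and \eqref{eq:schur} gives
\[
(I_m\otimes A_\Delta-\cN)J\mathbf{x}=\one Rr .
\]
The matrix on the left is $I$ in case (C2), and it is the matrix $B'$ of $M'$ in case (C3). Hence $\Gamma\mathbf{x}$ equals $\TG(I)r$ or $\TG(M')r$, respectively.

For (C4), let $B'\mathbf{x}'=\one r$, $u'=\Gamma\mathbf{x}'$ and $B''\mathbf{x}''=\one(r-A_\ell u')$. Then $\widetilde{\mathbf{x}}=\mathbf{x}''+\one u'$ satisfies $B''\widetilde{\mathbf{x}}+\cN''\one\Gamma\mathbf{x}'=\one r$. Thus $(\mathbf{x}',\widetilde{\mathbf{x}})$ solves $B\mathbf{x}=\one r$, and its last block is $u'+M''(r-A_\ell u')$.

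The second identity follows by applying $\Gamma$ to $B\mathbf{x}=\one r$.
\end{proof}

For example, the V-cycle with F-relaxation is exactly $(A_0-\sum_{\ell=1}^L\Delta_\ell S_\ell)^{-1}$. This is incomplete cyclic reduction, with the discarded fill written out. From now on $M$ is a level-$0$ cycle. By \eqref{eq:closed}, the residual after any iteration is supported on level $1$.

\subsection{Convergence and the multilevel TAP}

Let $\kappa\in\{0,1\}$, and define
\[
\varphi(N_c)=\max\left\{\frac{\|\cR r\|}{\|r\|}:r\ne0\text{ supported on level }\kappa\right\},\qquad
\varphi=\sup_{N_c}\varphi(N_c).
\]
The choice $\kappa=0$ gives $\|\cR\|$, the quantity in \cite[Theorem 2]{SMHD}. The choice $\kappa=1$ bounds every iteration after the first, as in \cite[Theorem 1]{SMHD}.

To state the condition, consider triples $\Sigma=(T,G,Q)$ of square matrices with $G$ and $Q$ positive semidefinite. The product $\Sigma'\star\Sigma''$ is \emph{defined} if $\rho(G'Q'')<1$. In that case, with $X=(I-G'Q'')^{-1}$,
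\begin{equation}\label{eq:star}
\Sigma'\star\Sigma''=\big(T''XT',\ \ G''+T''XG'T''^*,\ \ Q'+T'^*Q''XT'\big).
\end{equation}
This is Redheffer's product \cite{Red}, as used in doubling algorithms \cite{And}. Its use below adapts the lifting technique for periodic systems \cite{BP}. Introduce the matrices
\[
Z_0=\begin{bmatrix}I_m\otimes\Phi_0&0\\0&0\end{bmatrix},\quad
Z_\ell=\begin{bmatrix}Y_\ell&0\\\Gamma Y_\ell&0\end{bmatrix},\quad
b=\begin{bmatrix}\one\\0\end{bmatrix},\quad c=\begin{bmatrix}0&I\end{bmatrix},
\]
where the blocks have sizes $mn$ and $n$. For $\gamma>0$, and with $\delta_{\ell\kappa}$ the Kronecker symbol, set
\begin{equation}\label{eq:sigma}
\Sigma_0=(Z_0,\ \delta_{0\kappa}bb^*,\ \gamma^{-2}c^*c),\qquad
\Sigma_\ell=\Sigma_{\ell-1}^{\star k_\ell}+(Z_\ell,\ \delta_{\ell\kappa}bb^*,\ 0).
\end{equation}
An expression is defined if all products occurring in it are. Finally, write $\|u\|_{G^{-1}}=\min\{\|t\|:G^{1/2}t=u\}$, which is $+\infty$ outside the range of $G$.

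\begin{definition}[Multilevel temporal approximation property]
A cycle satisfies the multilevel TAP with constant $\gamma$ if $\Sigma_L=(T,G,Q)$ is defined and, for all $v\ne0$ and $x\in[0,2\pi]$,
\begin{equation}\label{eq:mltap}
\|Q^{1/2}v\|<\|(I-e^{\ii x}T)v\|_{G^{-1}} .
\end{equation}
\end{definition}

\begin{theorem}[Necessary and sufficient conditions]\label{th:tap}
Suppose $\rho(\Phi_L)<1$. For every level-$0$ cycle, $\kappa\in\{0,1\}$ and $\gamma>0$:
\begin{enumerate}
\item[(i)] $\varphi(N_c)<\gamma$ if and only if $\Sigma_L^{\star N_c}\star\Sigma_0$ is defined.
\item[(ii)] $\varphi<\gamma$ if and only if the multilevel TAP holds with constant $\gamma$.
\item[(iii)] $\varphi-C/N_c^2\le\varphi(N_c)\le\varphi$, with $C$ independent of $N_c$.
\end{enumerate}
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

Thus $\varphi$ is the infimum of the multilevel TAP constants. The proof allows any bracketing of the products, so the exact test (i) takes $O(\log N)$ products of size $(m+1)n$. Since $p$ iterations form a cycle by (C4), the theorem also covers $\cR^p$. Part (iii) is a standard Toeplitz estimate (compare \cite{BG}).

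To recover the two-level theory, take $L=1$, $\Phi=\Phi_0$, $\Psi=\Phi_1$ and F-relaxation. Then
\[
T=\begin{bmatrix}\Psi&0\\\Psi-\Phi^k&0\end{bmatrix},\qquad
G=\begin{bmatrix}W^2&0\\0&0\end{bmatrix},\qquad Q=\gamma^{-2}c^*c,
\]
where $W=I$ for $\kappa=1$ and $W^2=\sum_{j<k}\Phi^j(\Phi^j)^*$ for $\kappa=0$. The right side of \eqref{eq:mltap} is finite only for $v=(u,e^{\ii x}(\Psi-\Phi^k)u)$, so the condition becomes
\[
\|(\Psi-\Phi^k)u\|<\gamma\,\|W^{-1}(I-e^{\ii x}\Psi)u\|\qquad(u\neq0).
\]
For $\kappa=1$ this is the F-TAP. For $\kappa=0$ it is the necessary condition of \cite[Theorem 2]{SMHD}, which is therefore also sufficient. Invertibility of $\Psi-\Phi^k$ is not needed.

\subsection{The asymptotic convergence factor}

On a fixed grid, MGRIT terminates after finitely many iterations. The meaningful asymptotic rate is therefore the one that holds uniformly in $N_c$. It is governed by the matrix polynomials
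\begin{equation}\label{eq:H}
H_0(w)=I_m\otimes\Phi_0,\qquad H_\ell(w)=H_{\ell-1}(w)^{k_\ell}+(I-w\one\Gamma)Y_\ell .
\end{equation}
Define
\begin{equation}\label{eq:rho}
\rho_\infty=\frac{1}{\inf\{|w|:w\in\mathbb{C},\ \rho(H_L(w))\ge1\}},
\end{equation}
with $\rho_\infty=0$ if the set is empty.

\begin{theorem}[Exact convergence factor]\label{th:rate}
Suppose $\rho(\Phi_L)<1$, and let $\cX$ be $\cE$ or $\cR$ for any level-$0$ cycle. There is a constant $C$, independent of $p$, such that
\[
\rho_\infty^p\le\sup_{N_c}\|\cX^p\|\le Cp^{Kn}\rho_\infty^p\qquad(p\ge Kn).
\]
Moreover, $\|\cX^p\|^{1/p}\to\rho_\infty$ whenever $p\to\infty$ and $N_c/p\to\infty$. In particular, the iteration converges uniformly in $N_c$ if and only if $\rho(H_L(w))<1$ for all $|w|\le1$.
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

We say that a cycle \emph{diverges} if $\rho_\infty>1$: its worst-case error then grows exponentially in $p$ on long enough intervals. For the V-cycle with F-relaxation, \eqref{eq:H} is the $n\times n$ recursion
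\begin{equation}\label{eq:HV}
H_0=\Phi_0,\qquad H_\ell=H_{\ell-1}^{k_\ell}+(1-w)\big(\Phi_\ell-\Phi_{\ell-1}^{k_\ell}\big).
\end{equation}
If the propagators commute, they are simultaneously triangularizable. For any cycle, $\rho_\infty$ is then the maximum of the factors of the scalar problems given by the joint eigenvalues $(\lambda_0,\dots,\lambda_L)$. This does not require diagonalizability.

\subsection{What two-level results say about multilevel convergence}

Suppose the propagators commute and satisfy $\rho(\Phi_\ell)<1$. By \eqref{eq:HV}, the two-level method with F-relaxation on levels $\ell-1$ and $\ell$ has the familiar factor
\[
\tau_\ell=\max\frac{|\lambda_\ell-\lambda_{\ell-1}^{k_\ell}|}{1-|\lambda_\ell|},
\]
where the maximum is over joint eigenvalues. The \emph{single-iteration constant} of \cite[Corollary 3]{SMHD} has the extra factor $(\sum_{j<k_\ell}|\lambda_{\ell-1}|^{2j})^{1/2}$ inside the maximum.

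\begin{corollary}\label{cor:prod}
Under these assumptions, the V-cycle with F-relaxation satisfies
\[
\rho_\infty\le\prod_{\ell=1}^L(1+\tau_\ell)-1,
\]
and no smaller bound in terms of $\tau_1,\dots,\tau_L$ holds. If all joint eigenvalues are nonnegative and satisfy $\lambda_{\ell-1}^{k_\ell}\le\lambda_\ell$, then also $\rho_\infty\ge\max_\ell\tau_\ell$.
\end{corollary}
\begin{proof}
It suffices to treat scalars. Put $\beta_\ell=\prod_{j\le\ell}(1+\tau_j)-1$, and let $|w|\beta_L<1$. We claim that $|H_\ell-\lambda_\ell|\le|w|\beta_\ell(1-|\lambda_\ell|)$, which gives $|H_L|<1$. The claim holds for $\ell=0$. Assume it for $\ell-1$, and write $a=|\lambda_{\ell-1}|$, $\eta=|w|\beta_{\ell-1}$ and $k=k_\ell$. By convexity,
\[
|H_{\ell-1}^k-\lambda_{\ell-1}^k|\le(a+\eta(1-a))^k-a^k\le\eta(1-a^k)\le\eta(1+\tau_\ell)(1-|\lambda_\ell|).
\]
The claim follows from $H_\ell-\lambda_\ell=H_{\ell-1}^k-\lambda_{\ell-1}^k-w\Delta_\ell$ and $\beta_\ell=(1+\tau_\ell)\beta_{\ell-1}+\tau_\ell$.

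For sharpness, take $\lambda_L=1-\epsilon$ and define $\lambda_{\ell-1}>0$ by $1-\lambda_{\ell-1}^{k_\ell}=(1+\tau_\ell)(1-\lambda_\ell)$. The same induction gives $H_L(-t)=1+\epsilon(t\beta_L-1)+O(\epsilon^2)$. If $t\beta_L>1$, this exceeds one for small $\epsilon$.

In the nonnegative case, $H_\ell(-t)\ge\lambda_\ell+t\Delta_\ell$ and $H_\ell(-t)\ge H_{\ell-1}(-t)^{k_\ell}$ for $t\ge0$. If $\tau_\ell>0$, then $t=1/\tau_\ell$ gives $H_\ell\ge1$, and hence $H_L\ge1$.
\end{proof}

The three-level constant $2e^{-1}+e^{-2}$ of \cite{ZX} has this product form. Without the sign condition the lower bound fails, which answers the question in \cite{SMHD}.

\begin{example}[Two levels diverge, three converge]\label{ex:cancel}
Let $L=2$ and $k_1=k_2=2$. For small $\epsilon>0$ take
\[
\lambda_1=1-\epsilon^3,\qquad\lambda_0^2=\lambda_1-\epsilon^2,\qquad\lambda_2=\lambda_1^2-2\lambda_1\epsilon^2 .
\]
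Then \eqref{eq:HV} gives $H_2=\lambda_2+w^2\epsilon^4$, so $\rho_\infty=\epsilon^2/\sqrt{1-\lambda_2}\sim\epsilon/\sqrt2$. On the other hand, $\tau_1=1/\epsilon$, and the single-iteration constant on levels $1$ and $2$ tends to $\sqrt2$. The V-cycle converges arbitrarily fast, although both pairs of levels fail the single-iteration test.
\end{example}

The next example shows why Theorems~\ref{th:tap} and \ref{th:rate} are both needed.

\begin{example}[One iteration versus many]
Take the V-cycle with F-relaxation, $k_\ell=2$ and $\lambda_\ell=(1+K_\ell/K)^{-1}$. Then $\tau_\ell\le K_{\ell-1}/(2K)$, so $\rho_\infty\le e^{1/2}-1<0.65$ for every $L$. Now let $r$ be the indicator of the level-$1$ points in $(0,K]$. Since $\cN\ge0$ entrywise, $(Mr)_K\ge(A_0^{-1}r)_K\ge K/(2e)$. With $\Delta_L=1/18$, \eqref{eq:closed} gives $|(\cR r)_{2K}|\ge K/(36e)$. Hence $\varphi\ge\sqrt K/70$ for both choices of $\kappa$.
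\end{example}

\section{Theoretical bounds in practice}\label{sec:practice}

\subsection{Convergence and imaginary eigenvalues}

Consider $u_t+\cL u=f$, with the same Runge--Kutta scheme on all levels. Thus $\Phi_\ell=\lambda(K_\ell\,\delta t\,\cL)$, where $\lambda(z)$ is a rational approximation of $e^{-z}$ of exact order $q\ge1$. The propagators commute, so a lower bound for one eigenvalue $\ii y$ of $\delta t\,\cL$ is a lower bound for the whole problem. Near $y=0$, define
\[
d(y)=-\log\big(e^{\ii y}\lambda(\ii y)\big)=c_qy^{q+1}+O(y^{q+2}),\qquad c_q\ne0 .
\]
The real part of $d$ measures dissipation, and the imaginary part measures phase error.

\begin{theorem}[Imaginary eigenvalues]\label{th:imag}
Suppose $|\lambda(\ii y)|<1$ for all small $y>0$, and let $\Phi_\ell=\lambda(\ii K_\ell y)$.
\begin{enumerate}
\item[(i)] Every level-$0$ cycle with $\nu$ coarsest solves satisfies
\[
\liminf_{y\to0^+}\rho_\infty\ge1-\nu/K^q .
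\]
\item[(ii)] Suppose also that $\operatorname{Im}d$ vanishes at $0$ to order at most $2q+1$. Consider V-cycles with a fixed coarsening factor $k$ and F- or FCF-relaxation on each level. For every sufficiently small $\theta>0$, taking $y=\theta/K$ gives $\liminf_{L\to\infty}\rho_\infty>1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

The phase condition holds whenever the phase error is of order $y^{q+1}$ or $y^{q+2}$. This includes backward Euler and every scheme of even order.

Part (i) extends to all cycles the two-level lower bounds for characteristic components in \cite{DFKM,DFKS}. The mechanism is known from steady advection \cite{Yav}. It shows that, in the worst case over $y$ and $N_c$, halving the residual needs $p\nu\ge K^q/2$. Each coarsest solve takes $N/K$ sequential steps, so at least $K^{q-1}N/2$ such steps are required, whatever the cycle. Part (ii) proves that the deterioration with the number of levels observed in \cite{H20} ends in divergence.

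\subsection{Test case: Backward Euler}

Here the number of levels at which convergence is lost can be found exactly.

\begin{proposition}\label{prop:be}
Let $\Phi_\ell=(I+2^\ell\delta t\,\cL)^{-1}$, where the eigenvalues of $\cL$ are nonzero and have nonnegative real parts. Consider the V-cycle with F-relaxation and $k_\ell=2$.
\begin{enumerate}
\item[(i)] With two levels $\rho_\infty\le1/2$, and with three levels $\rho_\infty\le7/8$.
\item[(ii)] If $\ii/4$ is an eigenvalue of $\delta t\,\cL$, then $\rho_\infty>1$ with four or more levels.
\end{enumerate}
\end{proposition}
\begin{proof}
For an eigenvalue $z$ of $\delta t\,\cL$,
\[
\lambda_\ell=\frac1{1+2^\ell z},\qquad\Delta_\ell=\lambda_\ell\left(\frac{2^{\ell-1}z}{1+2^{\ell-1}z}\right)^2 .
\]
For fixed $w$, $H_L$ is analytic in $\operatorname{Re}z\ge0$, equals $1$ at $z=0$, and vanishes at infinity. By the maximum principle, it suffices in (i) to show $|H_L|<1$ for $z=\ii y$ with $t=y^2>0$.

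For $L=1$ we have $\tau_1=(1+\sqrt{1+4t})/(4(1+t))<1/2$, so $|H_1|<1$ for $|w|\le2$. For $L=2$,
\[
H_2=\lambda_2-w(2\lambda_1\Delta_1+\Delta_2)+w^2\Delta_1^2 .
\]
Put $s=\sqrt{1+16t}>1$. For $|w|\le2$,
\begin{align*}
|H_2|&\le\frac1s+\frac{t}{1+4t}\left(\frac{2|w|}{1+t}+\frac{|w|^2t}{(1+t)^2}+\frac{4|w|}{s}\right)\\
&\le\frac1s+\frac{t\,|w|}{1+4t}\left(2+\frac4s\right)=\frac1s+|w|\,\frac{(s^2-1)(s+2)}{2s(s^2+3)} .
\end{align*}
This is less than one if $|w|(s+1)(s+2)<2(s^2+3)$. For $|w|=8/7$, that inequality reads $3(s-2)^2+1>0$.

For (ii), take $z=\ii/4$ and $w=(3+4\ii)/5$, so that $|w|=1$ and $|1-w|<1$. Starting from $H_0=(16-4\ii)/17$, the recursion \eqref{eq:HV} gives the following values, rounded to four decimals.
\[
\begin{array}{c|r|r}
\ell&(1-w)\Delta_\ell&H_\ell\\\hline
1&0.0221+0.0415\,\ii&0.8526-0.4014\,\ii\\
2&0.1200+0.0400\,\ii&0.6858-0.6444\,\ii\\
3&0.1600-0.1200\,\ii&0.2150-1.0039\,\ii\\
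4&0.0113-0.1732\,\ii&-0.9503-0.6049\,\ii
\end{array}
\]
Thus $|H_3|>1.02$ and $|H_4|>1.12$. For $\ell\ge5$ we have $|\Delta_\ell|\le|\lambda_\ell|\le1/8$, and $1.12^2-1/8>1.12$. Hence $|H_L(w)|>1$ for all $L\ge3$. By continuity, this also holds at some point with $|w|<1$.
\end{proof}

By (i), every pair of adjacent levels in this hierarchy has single-iteration constant at most $1/\sqrt2$. Together with Example~\ref{ex:cancel}, this shows that the single-iteration test is neither necessary nor sufficient for convergence of the V-cycle.

\section{Conclusion}

A closed form for multilevel MGRIT leads to necessary and sufficient conditions for convergence of any cycle, both in one iteration and asymptotically. The conditions are recursions over the levels and reduce to the TAP for two levels. They show that two-level constants can misjudge a hierarchy in either direction, and that adding levels causes divergence for imaginary eigenvalues under the assumptions of Theorem~\ref{th:imag}. Time-dependent propagators, spatial coarsening and weighted relaxation are not treated here.

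\section{Appendix: Proofs}\label{sec:proofs}

Group the time points into consecutive blocks of $K$. Each operator $\cX$ above is then block lower triangular Toeplitz, with blocks $\cX_j$, $j\ge0$, and symbol $\widehat\cX(\zeta)=\sum_j\cX_j\zeta^j$. Symbols multiply. For $\zeta\ne0$, the symbol describes the action of $\cX$ on \emph{$\zeta$-periodic} sequences, meaning those with $u_{i-K}=\zeta u_i$ for all $i\in\mathbb{Z}$.

\begin{lemma}\label{lem:det}
Let $D=I-\sum_{\ell=0}^LV_\ell S_\ell$ for square matrices $V_\ell$. Put $U_0=V_0$ and $U_\ell=U_{\ell-1}^{k_\ell}+V_\ell$. Then $\det\widehat D(\zeta)=\det(I-\zeta U_L)$.
\end{lemma}
\begin{proof}
Let $K_\ell\mid a$, and suppose $(Du)_i=0$ for $a<i<a+K_\ell$. We claim that
\[
\sum_{j\le\ell}V_ju_{a+K_\ell-K_j}=U_\ell u_a .
\]
This is trivial for $\ell=0$. The level-$(\ell-1)$ points strictly inside the interval belong to no coarser level. The claim for $\ell-1$ therefore gives $u_{a+hK_{\ell-1}}=U_{\ell-1}^hu_a$ for $h<k_\ell$, and it shows that the terms with $j<\ell$ sum to $U_{\ell-1}^{k_\ell}u_a$. Adding $V_\ell u_a$ proves the claim.

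The principal submatrix of $\widehat D(\zeta)$ on the points $1,\dots,K-1$ is unit lower triangular. By the claim, with $u_0=\zeta u_K$, its Schur complement is $I-\zeta U_L$.
\end{proof}

Lemma~\ref{lem:det} gives $\det\widehat B(\zeta)=\det(I-\zeta H_L(0))$. The matrices $Y_\ell$ are block lower triangular, so $H_L(0)$ is too, with one diagonal block for each use of (C1) or (C2).
\begin{itemize}
\item For a use of (C1), the diagonal blocks of $Y_1,\dots,Y_L$ are $\Delta_1,\dots,\Delta_L$. Then \eqref{eq:H} produces $\Phi_L$.
\item For a use of (C2) on level $j$, they are $\Delta_1,\dots,\Delta_j,-\Phi_j^{k_{j+1}},0,\dots,0$. Then \eqref{eq:H} produces $0$.
\end{itemize}
Hence $\rho(\Phi_L)<1$ implies $\rho(H_L(0))<1$, and $\widehat B(\zeta)$ is invertible on the closed unit disc. The symbols of $M$, $\cE$ and $\cR$ are analytic near that disc, so their blocks decay exponentially.

Let $\cX$ be a block lower triangular Toeplitz operator with exponentially decaying, possibly rectangular, blocks. Put $\mu=\max_{|\zeta|=1}\|\widehat\cX(\zeta)\|$. Then
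\begin{equation}\label{eq:toep}
\mu-\frac{\pi^2}{2N_c^2}\sum_jj^2\|\cX_j\|\le\|\cX\|\le\mu .
\end{equation}
The upper bound follows from Parseval's identity. For the lower bound, choose $|\zeta|=1$ and unit vectors with $u^*\widehat\cX(\zeta)v=\mu$. Let $\omega$ be the unit vector proportional to $\sin(\pi h/(N_c+1))$, $1\le h\le N_c$, extended by zero. Testing $\cX$ with the blocks $\omega_h\zeta^{-h}v$ and $\omega_h\zeta^{-h}u$ gives $\sum_j\alpha_j\zeta^ju^*\cX_jv$, where $\alpha_j=\sum_h\omega_h\omega_{h-j}$. The bound follows from
\[
0\le1-\alpha_j=\tfrac12\|\omega-\omega_{\cdot-j}\|^2\le j^2(1-\alpha_1),\qquad\alpha_1=\cos\frac{\pi}{N_c+1}.
\]

\begin{proof}[Proof of Theorem~\ref{th:tap}]
Part (iii) is \eqref{eq:toep}, applied to the columns of $\cR$ on level $\kappa$. It also shows that $\varphi$ is the maximal norm on $|\zeta|=1$ of the corresponding columns of $\widehat\cR(\zeta)$.

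\emph{Segments.} A segment is a linear map $(\xi,r)\mapsto(\xi^+,y)$ from an incoming state and an input to an outgoing state and an output. Call it \emph{contractive} if $\|y\|<\|r\|$ whenever $\xi=0$ and $r\ne0$. Say that $(T,G,Q)$ \emph{represents} it if there is a substitution $r=E_1t+E_2\xi$, with $E_1$ invertible, and a matrix $F$ with $FF^*=G$, such that
\begin{equation}\label{eq:rep}
\xi^+=T\xi+Ft,\qquad\|r\|^2-\|y\|^2=\|t\|^2-\xi^*Q\xi .
\end{equation}
A represented segment is contractive. Two segments are concatenated by passing the outgoing state of the first to the second, and stacking inputs and outputs. If the concatenation is contractive, so are both parts, as one sees by setting either input to zero.

Suppose the parts are represented by $\Sigma'$ and $\Sigma''$. For the concatenation,
\[
\|r\|^2-\|y\|^2=\|t'\|^2+\|t''\|^2-\xi^*Q'\xi-(T'\xi+F't')^*Q''(T'\xi+F't').
\]
It is therefore contractive exactly when $\Lambda=I-F'^*Q''F'$ is positive definite, that is, when $\rho(G'Q'')<1$. In that case substitute
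\[
t'=\Lambda^{-1/2}\tilde t+\Lambda^{-1}F'^*Q''T'\xi .
\]
With $X$ as in \eqref{eq:star}, we have $F'\Lambda^{-1}F'^*=XG'$ and $I+XG'Q''=X$. These identities give
\begin{align*}
\xi^+&=T''XT'\xi+T''F'\Lambda^{-1/2}\tilde t+F''t'',\\
\|r\|^2-\|y\|^2&=\|\tilde t\|^2+\|t''\|^2-\xi^*(Q'+T'^*Q''XT')\xi .
\end{align*}
So the concatenation is contractive if and only if $\Sigma'\star\Sigma''$ is defined, and this product then represents it.

\emph{The segments of a cycle.} Let $\mathbf{x}=B^{-1}\one r$ and $\xi_i=(\mathbf{x}_i,-(\cR r)_i)$. By Lemma~\ref{lem:closed},
\begin{equation}\label{eq:xi}
\xi_i=\sum_{\ell\ge0:\,K_\ell\mid i}Z_\ell\,\xi_{i-K_\ell}+br_i,\qquad c\,\xi_i=-(\cR r)_i .
\end{equation}
The level-$0$ segment has output $\gamma^{-1}c\xi$. Its outgoing state is $Z_0\xi+br$ if $\kappa=0$; if $\kappa=1$, it has no input and its outgoing state is $Z_0\xi$. It is represented by $\Sigma_0$.

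To form the level-$\ell$ segment, concatenate $k_\ell$ segments of level $\ell-1$, and add $Z_\ell\xi$ to the outgoing state. If $\ell=\kappa$, also add $br$ with a new input $r$. These additions do not affect contractivity, and they add $(Z_\ell,\delta_{\ell\kappa}bb^*,0)$ to a representing triple. By induction, the level-$\ell$ segment is contractive if and only if $\Sigma_\ell$ is defined, and $\Sigma_\ell$ then represents it.

As in Lemma~\ref{lem:det}, the level-$L$ segment carries out \eqref{eq:xi} on an interval $(a,a+K]$ with $K\mid a$. It maps $\xi_a$ and the level-$\kappa$ entries of $r$ in that interval to $\xi_{a+K}$ and the output $\gamma^{-1}(c\xi_a,\dots,c\xi_{a+K-1})$.

\emph{Part (i).} Concatenate $N_c$ segments of level $L$ and one of level $0$. For $\xi_0=0$, the output is $-\gamma^{-1}\cR r$ preceded by a zero, and it does not depend on the input of the last segment. This concatenation is thus contractive exactly when $\varphi(N_c)<\gamma$.

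\emph{Part (ii).} If $\varphi<\gamma$, then $\Sigma_L$ is defined by (i). We may therefore assume for both implications that $\Sigma_L=(T,G,Q)$ represents the level-$L$ segment. Fix $\zeta=e^{\ii x}$. Pairs $(\xi,r)$ with $\xi=\zeta\xi^+$ correspond to $\zeta$-periodic solutions of \eqref{eq:xi}. Since $\widehat B(\zeta)$ is invertible, there is exactly one for each $r$, and its output has norm $\gamma^{-1}\|\widehat\cR(\zeta)r\|$.

By \eqref{eq:rep}, the inequality $\|\widehat\cR(\zeta)r\|<\gamma\|r\|$ holds for all $r\ne0$ on level $\kappa$ if and only if
\[
\xi^*Q\xi<\|t\|^2\qquad\text{for all }(\xi,t)\ne0\text{ with }(I-\zeta T)\xi=\zeta Ft .
\]
This is automatic for $\xi=0$. For $\xi\ne0$, minimizing over $t$ and using $FF^*=G$ gives \eqref{eq:mltap}. Compactness of the unit circle completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
The symbols $\widehat\cE=I-\widehat M\widehat A_0$ and $\widehat\cR=I-\widehat A_0\widehat M$ have the same eigenvalues. Let $|\zeta|\le1$. By \eqref{eq:closed} and the identity $\det(I+UV)=\det(I+VU)$,
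\begin{equation}\label{eq:char}
\det\big(I-w\widehat\cR(\zeta)\big)=\frac{\det\big(\widehat B(\zeta)+w\one\Gamma\widehat\cN(\zeta)\big)}{\det\widehat B(\zeta)}=\frac{\det(I-\zeta H_L(w))}{\det(I-\zeta H_L(0))}.
\end{equation}
The last step is Lemma~\ref{lem:det}, applied to $B+w\one\Gamma\cN=I_m\otimes A_0-(I-w\one\Gamma)\cN$.

If $1/w$ is an eigenvalue of $\widehat\cR(\zeta)$, then \eqref{eq:char} gives $\rho(H_L(w))\ge1$, so $1/|w|\le\rho_\infty$. Conversely, the set in \eqref{eq:rho} is closed and does not contain $0$. If it is nonempty, it has a point $w$ of least modulus, and $\rho(H_L(w))=1$ by continuity. Then \eqref{eq:char} vanishes for some $|\zeta|=1$. Hence
\begin{equation}\label{eq:max}
\rho_\infty=\max_{|\zeta|=1}\rho\big(\widehat\cX(\zeta)\big).
\end{equation}

By \eqref{eq:toep}, $\sup_{N_c}\|\cX^p\|=\max_{|\zeta|=1}\|\widehat\cX(\zeta)^p\|\ge\rho_\infty^p$. For the upper bound, let $\mu=\max_{|\zeta|=1}\|\widehat\cX(\zeta)\|$. A Schur form of $\widehat\cX(\zeta)$ has a diagonal part of norm at most $\rho_\infty$ and a strictly triangular part of norm at most $2\mu$. Products containing $Kn$ strictly triangular factors vanish. Therefore
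\[
\|\widehat\cX(\zeta)^p\|\le\sum_{j<Kn}\binom pj(2\mu)^j\rho_\infty^{p-j}\le Cp^{Kn}\rho_\infty^p\qquad(p\ge Kn).
\]

Finally, fix $|\zeta|<1$. The first $N_c$ Taylor coefficients of $\widehat\cX^p$ are blocks of the finite matrix $\cX^p$, and all coefficients have norm at most $\mu^p$. Thus
\[
(1-|\zeta|)\,\rho\big(\widehat\cX(\zeta)\big)^p\le\|\cX^p\|+|\zeta|^{N_c}\mu^p .
\]
If $p\to\infty$ and $N_c/p\to\infty$, this gives $\liminf\|\cX^p\|^{1/p}\ge\rho(\widehat\cX(\zeta))$. Now let $\zeta$ tend to a maximizer in \eqref{eq:max}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:imag}]
Put $h_\ell=K_\ell/K$, and rescale sequences by $u_j=e^{j(s/K-\ii y)}\tilde u_j$. For $\zeta=e^{\ii Ky-s}$, this makes $\widehat\cE(\zeta)$ similar to the error propagator $\widetilde\cE$ of the same cycle on $K$-periodic sequences, with propagators
\[
\widetilde\Phi_\ell=\exp\big(-d(K_\ell y)-h_\ell s\big).
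\]
By \eqref{eq:max}, $\rho_\infty\ge\rho(\widetilde\cE)$ for imaginary $s$. Below, all operators refer to this periodic problem, and $\one$ is the constant sequence.

\emph{Part (i).} Take $s=0$. We show by induction that the error propagator of each level-$\ell$ cycle has a limit as $y\to0^+$, and that this limit has eigenvector $\one$ with an eigenvalue $\sigma\in[0,1]$ satisfying $1-\sigma\le\nu h_\ell^q$.

For (C1), $\sigma=0$. By \eqref{eq:schur}, $\TG(M')$ has error propagator $P(I-M'A_\Delta)J$, where $P$ extends C-point values by time stepping. In the limit, $P\one=\one$ and $A_\Delta\one=0$. Hence $\sigma=1$ for (C2).

For (C3), write $M'=(I-\widetilde\cE')A_{\ell+1}^{-1}$ and $k=k_{\ell+1}$. The circulant $A_{\ell+1}^{-1}A_\Delta$ has eigenvalues
\[
\frac{1-\eta\,e^{-k\,d(K_\ell y)}}{1-\eta\,e^{-d(kK_\ell y)}},\qquad\eta^{K/K_{\ell+1}}=1 .
\]
These tend to $1$ for $\eta\ne1$, and to $k^{-q}$ for $\eta=1$, whose eigenvector is $\one$. Thus $1-\sigma=k^{-q}(1-\sigma')$. For (C4), $\sigma=\sigma'\sigma''$, so $1-\sigma\le(1-\sigma')+(1-\sigma'')$. This completes the induction, and (i) follows by continuity of eigenvalues.

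\emph{Part (ii).} Set $a_\ell=d(h_\ell\theta)/h_\ell$ and $\epsilon=|a_L|=|d(\theta)|$. Take $\theta$ small enough that $|a_\ell|\le2\epsilon h_\ell$ for all $\ell$ and $L$, and take $K\ge16$, so that $|a_0|\le\epsilon/8$. We allow complex $s$ with $|s|\le\epsilon/2$. Implied constants do not depend on $L$, $\theta$ or $s$. Since $\widetilde\Phi_\ell=e^{-h_\ell(s+a_\ell)}$,
\begin{gather*}
\widetilde\Phi_\ell=1+O(\epsilon h_\ell),\qquad1-\widetilde\Phi_L=(s+a_L)(1+O(\epsilon)),\\
\widetilde\Delta_\ell=-h_\ell(a_\ell-a_{\ell-1})(1+O(\epsilon))=O(\epsilon h_\ell^2).
\end{gather*}
In particular, $\widetilde\cE$ is analytic in $s$. Also $\sum_{j\le\ell}h_j\le2h_\ell$, so any product with at most $k$ propagators from each level is $1+O(\epsilon)$.

Apply the V-cycle to the right-hand side $A_0v^0$. By \eqref{eq:schur}, the right-hand side on level $\ell$ is $A_\ell v^\ell-g^\ell$, where $g^0=0$ and
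\[
v^{\ell+1}=\begin{cases}Jv^\ell&\text{(F)},\\\widetilde\Phi_\ell^kS_{\ell+1}Jv^\ell+Rg^\ell&\text{(FCF)},\end{cases}
\qquad g^{\ell+1}=Rg^\ell-\widetilde\Delta_{\ell+1}S_{\ell+1}v^{\ell+1}.
\]
Let $\mathbf{e}^\ell$ be $v^\ell$ minus the approximate solution returned on level $\ell$. Then $\mathbf{e}^0=\widetilde\cE v^0$, and
\[
\mathbf{e}^L=\frac{g^L}{1-\widetilde\Phi_L},\qquad J\mathbf{e}^\ell=\mathbf{e}^{\ell+1},\qquad A_\ell\mathbf{e}^\ell=g^\ell\ \text{ at F-points}.
\]
Level $\ell$ has $1/h_\ell$ points per period. With norms taken over one period,
\begin{align*}
\|v^{\ell+1}\|_\infty&\le(1+O(\epsilon h_\ell))\big(\|v^\ell\|_\infty+\|g^\ell\|_1\big),\\
\|g^{\ell+1}\|_1&\le(1+O(\epsilon h_\ell))\|g^\ell\|_1+O(\epsilon h_\ell)\|v^{\ell+1}\|_\infty .
\end{align*}
For $\|v^0\|_\infty\le1$ and small $\epsilon$, induction gives $\|v^\ell\|_\infty\le2$ and $\|g^\ell\|_1=O(\epsilon h_\ell)$. It follows that the scalar $\mathbf{e}^L$ is $O(1)$, and that $\|\mathbf{e}^0-\mathbf{e}^L\one\|_\infty=O(\epsilon)$. For $v^0=\one$, the same estimates give $\|v^\ell-\one\|_\infty=O(\epsilon)$, and so
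\[
g^L=\sum_{\ell=1}^L(a_\ell-a_{\ell-1})(1+O(\epsilon))=a_L-a_0+O(\epsilon^2).
\]
Write $\mathbf{e}^L=\psi^Tv^0$. We have shown that
\[
\|\widetilde\cE-\one\psi^T\|_\infty=O(\epsilon),\qquad\|\psi\|_1=O(1),\qquad
\psi^T\one=\sigma_0(s)+O(\epsilon),
\]
where $\sigma_0(s)=(a_L-a_0)/(s+a_L)$ satisfies $7/12\le|\sigma_0|\le9/4$.

The resolvent of $\one\psi^T$ is $\sigma^{-1}\big(I+\one\psi^T/(\sigma-\psi^T\one)\big)$. A Neumann series therefore confines the spectrum of $\widetilde\cE$ to two discs of radius $O(\epsilon)$, centered at $0$ and $\sigma_0(s)$. By continuity from $\one\psi^T$, the second disc contains exactly one eigenvalue $\sigma(s)$. It is simple, and hence analytic in $s$.

At $s=-a_0$ we have $\widetilde\Phi_0=1$, so $A_0\one=0$ and $\sigma=\sigma_0=1$. The function $(1/\sigma-1/\sigma_0)/(s+a_0)$ is thus analytic in the disc, and it is $O(1)$ on $|s|=\epsilon/2$. The maximum principle gives
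\[
\frac1{|\sigma(s)|}\le\frac{|s+a_L|}{|a_L-a_0|}+C|s+a_0| .
\]
Choose $s=-\ii\beta/2$ with $\beta=\operatorname{Im}d(\theta)$, so that $|s+a_L|^2=\epsilon^2-3\beta^2/4$. Since $a_0\to0$ as $L\to\infty$,
\[
\limsup_{L\to\infty}\frac1{\rho_\infty}\le1-\frac{3\beta^2}{8\epsilon^2}+C|\beta| .
\]
The phase condition gives $|\beta|\ge c'\theta^{2q+1}$ for some $c'>0$, while $\epsilon^2=O(\theta^{2q+2})$. The right side is therefore less than one for all small $\theta$.
\end{proof}

\end{document}
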